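# A Short Proof of the Poisson Limit for the Number of Blocks When All Normal Means Are Equal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crowley (1993) studied a product partition model for $n$ normal means, with cohesion parameter $\lambda/\ln(n)$ and prior variance parameter $\sigma_0^2$. She proved that if the observations are independent standard normal and $\sigma_0^2<0.5$, then the posterior odds of $k+1$ blocks against one block tend in probability to $\lambda^k/k!$. We give a short, self-contained proof which covers every fixed $\sigma_0^2$. It rests on the fact that, under the prior, the centred means are exchangeable and add to zero. Under the same assumptions, the posterior distribution of the number of blocks less one approaches the Poisson distribution with mean $\lambda$ in total variation, in probability.

*Key words and phrases.* Exchangeability, normal means, Poisson limit, product partition models.

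## 1 Introduction

Suppose that, given $\boldsymbol\mu=(\mu_1,\ldots,\mu_n)$, the observations $\mathbf X=(X_1,\ldots,X_n)$ are independent with $X_i\sim N(\mu_i,1)$. A product partition model divides the indices at random into $B$ blocks and gives each block a single mean. Theorem 1 of Crowley (1993) describes the posterior distribution of $B$ in such a model when the data are really standard normal. Its proof, the only earlier one we know of, uses six lemmas and requires the prior variance parameter $\sigma_0^2$ to be less than $0.5$.

That proof integrates out the means and then studies the resulting quadratic forms. We keep the centred means inside the likelihood, where the exponent is linear in the data. One short second moment calculation then shows that the data have asymptotically no effect on the odds for $B$, whatever the fixed value of $\sigma_0^2$. All that remains is to find the prior odds.

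Section 2 specifies the model, and Section 3 separates the posterior odds into prior odds and a likelihood ratio. The theorem is stated and proved in Section 4. Section 5 compares the argument with Crowley's proof and simulations. Her Theorem 8, on two separated sets of means, is not treated here.

The tools are standard, and their sources are given where they are used. The closest result to our main lemma is in Lockhart (2016). For the number of clusters in Dirichlet process mixtures, where the prior for a cluster mean does not depend on the cluster size, see Miller and Harrison (2013) and Ascolani, Lijoi, Rebaudo and Zanella (2023).

## 2 The product partition model

Product partition models are due to Hartigan (1990). Let $n\ge2$, let $\rho$ be a partition of $\{1,\ldots,n\}$ into $B=B(\rho)$ nonempty blocks, and write $n_S$ for the size of a block $S$. Crowley uses the cohesions $(n_S-1)!/m^{n_S-1}$, where $m>0$. Since the block sizes add to $n$, the prior is

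$$P(\rho)\propto m^{B}\prod_{S\in\rho}(n_S-1)!, \tag{1}$$

which is the distribution of Ewens (1972). Given $\rho$, the blocks receive independent means $\mu^S\sim N(\mu_0,\sigma_0^2/n_S)$, and $\mu_i=\mu^S$ for $i\in S$.

We use $P$ and $E$ for probability and expectation within this model. We use $E_0$ for expectation over data $X_1,\ldots,X_n$ which are independent $N(0,1)$ variables.

## 3 Distribution of the centred means

Take $Z_1,\ldots,Z_n$ to be independent $N(0,1)$ variables, independent of $\rho$. Let $\overline Z$ be their average and $\overline Z_S$ their average over $S$. Setting $\mu^S=\mu_0+\sigma_0\overline Z_S$ produces the prior of Section 2. Then $\boldsymbol\mu=\overline\mu\mathbf 1+\mathbf D$, where $\mathbf 1=(1,\ldots,1)$ and

$$\overline\mu=\mu_0+\sigma_0\overline Z,\qquad D_i=\sigma_0(\overline Z_S-\overline Z)\quad\text{for } i\in S\in\rho .$$

The vector $\mathbf D$ has the following properties.

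(a) Its coordinates add to zero.

(b) Given $B$, it is exchangeable. Indeed, relabelling the indices changes neither $B$ nor the joint distribution of $\rho$ and the $Z_i$.

(c) $E(\|\mathbf D\|^2\mid\rho)=\sigma_0^2\sum_{S\in\rho}n_S(1/n_S-1/n)=\sigma_0^2(B-1)$.

(d) The pair $(\rho,\mathbf D)$ is independent of $\overline\mu$. Indeed, it is a function of $\rho$ and the residuals $Z_i-\overline Z$, which are jointly independent of $\overline Z$.

Write $\phi$ for the standard normal density on $\mathbb R^n$, and put

$$\ell_{\mathbf d}(\mathbf x)=\exp\left(\mathbf d\cdot\mathbf x-\tfrac12\|\mathbf d\|^2\right).$$

By (a), the likelihood factors as $\phi(\mathbf x-\boldsymbol\mu)=\phi(\mathbf x-\overline\mu\mathbf 1)\,\ell_{\mathbf D}(\mathbf x)$. By (d), the density of $\mathbf X$ given $B=k+1$, for $0\le k<n$, is therefore

$$E\,\phi(\mathbf x-\overline\mu\mathbf 1)\times L_k(\mathbf x),\qquad\text{where } L_k(\mathbf x)=E\big(\ell_{\mathbf D}(\mathbf x)\mid B=k+1\big).$$

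The first factor does not involve $k$. Also $L_0=1$, because $\mathbf D=\mathbf 0$ when there is one block. Bayes' formula gives

$$R_k:=\frac{P(B=k+1\mid\mathbf X)}{P(B=1\mid\mathbf X)}=w_k\,L_k(\mathbf X),\qquad\text{where } w_k=\frac{P(B=k+1)}{P(B=1)}. \tag{2}$$

For $k\ge n$ we have $R_k=w_k=0$.

## 4 Poisson limit for the number of blocks when the true means are equal

The first assertion below is Crowley's theorem, without its restriction on $\sigma_0^2$. The second passes from odds to probabilities.

**Theorem 1** *Fix $\lambda>0$, $\mu_0\in\mathbb R$ and $0\le\sigma_0^2<\infty$, and use the model of Section 2 with $m=\lambda/\ln(n)$. Suppose that the data $X_1,\ldots,X_n$ are independent $N(0,1)$ variables. Then for every fixed integer $k\ge0$, as $n\to\infty$,*

$$\frac{P(B-1=k\mid\mathbf X)}{P(B-1=0\mid\mathbf X)}\to\frac{\lambda^k}{k!} \tag{3}$$

*in mean, and hence in probability. Moreover,*

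$$\sum_{k=0}^\infty\left|P(B-1=k\mid\mathbf X)-e^{-\lambda}\frac{\lambda^k}{k!}\right|\to0\quad\text{in probability.} \tag{4}$$

In view of (2), we need $L_k(\mathbf X)\to1$ and $w_k\to\lambda^k/k!$. One lemma is devoted to each limit.

The first lemma makes no reference to partitions. For vectors of bounded length, its conclusion is essentially the normal case of Theorem 2 of Lockhart (2016), who uses a permutation central limit theorem and credits the averaging over permutations to Čibisov. We prove it directly by the truncated second moment method, with the familiar device of two independent draws from the prior; see Ingster and Suslina (2003).

**Lemma 2** *For each large $n$, let $\mathbf D$ be an exchangeable random vector in $\mathbb R^n$ with $\sum_iD_i=0$ and $E\|\mathbf D\|^2\le c$, where $c$ does not depend on $n$. Put $L(\mathbf x)=E\,\ell_{\mathbf D}(\mathbf x)$. Then $E_0|L(\mathbf X)-1|\to0$ as $n\to\infty$.*

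**Proof** The normal moment generating function gives, for fixed vectors $\mathbf d$ and $\mathbf d^*$,

$$E_0\,\ell_{\mathbf d}(\mathbf X)=1,\qquad E_0\big(\ell_{\mathbf d}(\mathbf X)\,\ell_{\mathbf d^*}(\mathbf X)\big)=e^{\mathbf d\cdot\mathbf d^*}. \tag{5}$$

Fix $r>0$. Let $\mathbf V=\mathbf D$ if $\|\mathbf D\|^2\le r$ and $\mathbf V=\mathbf 0$ otherwise, and put $M(\mathbf x)=E\,\ell_{\mathbf V}(\mathbf x)$. The first identity in (5) and Markov's inequality give

$$E_0|L(\mathbf X)-M(\mathbf X)|\le2P(\mathbf V\ne\mathbf D)\le 2c/r. \tag{6}$$

The vector $\mathbf V$ is again exchangeable with sum zero. Thus, if $a=EV_1^2$, then $na\le r$ and $E(V_iV_j)=-a/(n-1)$ for $i\ne j$. Let $\mathbf V^*$ be an independent copy of $\mathbf V$, and let $T=\mathbf V\cdot\mathbf V^*$. Then $|T|\le r$ and

$$ET^2=\sum_{i,j}\big(E(V_iV_j)\big)^2=na^2+\frac{na^2}{n-1}=\frac{(na)^2}{n-1}\le\frac{r^2}{n-1}. \tag{7}$$

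By (5) and Fubini's theorem, $E_0M(\mathbf X)=1$ and $E_0M(\mathbf X)^2=Ee^T$. Hence

$$E_0\big(M(\mathbf X)-1\big)^2=E(e^T-1)\le e^rE|T|\le\frac{re^r}{\sqrt{n-1}}\to0 .$$

Together with (6), this shows that $\limsup_nE_0|L(\mathbf X)-1|\le2c/r$. Now let $r\to\infty$. □

The second lemma is the classical calculation of the number of blocks under (1); see Ewens (1972) and Antoniak (1974).

**Lemma 3** *Let $m=\lambda/\ln(n)$, with $\lambda>0$ fixed. Then $w_k\to\lambda^k/k!$ for each fixed $k$. Also, $w_k\le C^k/k!$ for a constant $C$ which depends on neither $n$ nor $k$.*

**Proof** Build a partition by inserting the indices in order. Index $i+1$ may start a new block, which multiplies the weight in (1) by $m$. Or it may join an existing block $S$, which multiplies the weight by the current size of $S$, and these sizes add to $i$. So the total weight of the partitions with $k+1$ blocks is the coefficient of $t^k$ in $m\prod_{i=1}^{n-1}(i+mt)$. Dividing by the constant term, and putting $p_i=m/i$, we obtain

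$$w_k=\sum_{1\le i_1<\cdots<i_k<n}p_{i_1}\cdots p_{i_k}.$$

Let $s=\sum_{i<n}p_i$ and $q=\sum_{i<n}p_i^2$. Then $s\to\lambda$ and $q\le2m^2\to0$. We have $w_0=1$ and $w_1=s$. For $k\ge2$, the terms with distinct indices in the expansion of $s^k$ add to $k!\,w_k$. Every other term has equal indices in at least one of the $\binom k2$ pairs of positions, so

$$0\le s^k-k!\,w_k\le\binom k2\,q\,s^{k-2}\to0 .$$

This proves both assertions, with $C=\sup_ns$. □

**Proof of Theorem 1** Fix $k$. By (a), (b) and (c), the conditional distribution of $\mathbf D$ given $B=k+1$ satisfies the hypotheses of Lemma 2 with $c=k\sigma_0^2$. Therefore $E_0|L_k(\mathbf X)-1|\to0$. By (2) and Lemma 3,

$$E_0\left|R_k-\frac{\lambda^k}{k!}\right|\le w_k\,E_0|L_k(\mathbf X)-1|+\left|w_k-\frac{\lambda^k}{k!}\right|\to0,$$

which is (3).

For (4), put $\Delta=\sum_k|R_k-\lambda^k/k!|$. By (2) and (5), $E_0R_k=w_k$, so the $k$th term of $\Delta$ has expectation at most $(C^k+\lambda^k)/k!$. Dominated convergence gives $E_0\Delta\to0$. With $R=\sum_kR_k$, we have $P(B-1=k\mid\mathbf X)=R_k/R$ and $|R-e^\lambda|\le\Delta$. The sum in (4) is thus at most

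$$\sum_kR_k\left|\frac1R-e^{-\lambda}\right|+e^{-\lambda}\Delta=e^{-\lambda}|e^\lambda-R|+e^{-\lambda}\Delta\le2e^{-\lambda}\Delta,$$

which tends to zero in probability. □

## 5 Comparison with the earlier proof and simulations

The ratio $L_k(\mathbf X)$ is the quantity $W_n/EW_n$ of Crowley (1993), for $k+1$ blocks. The plan of showing that it tends to one by comparing two independent partitions is hers, and (7) is the counterpart of her hypergeometric calculation in Lemma 5. Working with $\mathbf D$ removes the need for that calculation. It also removes the covariance expansions, determinants and eigenvalue bounds of her Lemmas 3, 4 and 7, whose place is taken by (5). The product formula for the prior replaces the asymptotic induction over block sizes in her Lemma 6.

No bound on the variance of $L_k(\mathbf X)$ itself could cover all $\sigma_0^2$. For $k\ge1$, this ratio is a finite positive combination of terms $\exp(uQ/2)$, where $u=\sigma_0^2/(1+\sigma_0^2)$ and each $Q$ has a $\chi^2_k$ distribution. Its variance is therefore infinite once $\sigma_0^2\ge1$. The truncation in Lemma 2 avoids this, since the error (6) involves only a first moment.

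On the basis of simulations, Crowley suggested that a Poisson limit should also hold for larger $\sigma_0^2$. Theorem 1 confirms this. With $n=20$, $\lambda=1$ and $\sigma_0^2=5$, she found a fitted Poisson mean of $0.88$. The theorem gives no numerical approximation at that sample size, but it shows that the limiting distribution has mean $\lambda$ for every fixed $\sigma_0^2$.

## References

[1] Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152-1174.

[2] Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* **110** 551-558.

[3] Crowley, E. M. (1993). Estimation of clustered parameters. Technical Report 93-36, Dept. Statistics, Purdue Univ.

[4] Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. *Theoret. Population Biol.* **3** 87-112.

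[5] Hartigan, J. A. (1990). Partition models. *Commun. Statist.-Theory Meth.* **19** 2745-2756.

[6] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[7] Lockhart, R. A. (2016). Inefficient best invariant tests. arXiv:1608.05994 (manuscript written in 1992).

[8] Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. *Adv. Neural Inf. Process. Syst.* **26** 199-206.
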